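\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bal}{\mathrm{bal}}

\title{A Short Proof that the Noise of\\ Kronecker Factored RTRL is Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Training a recurrent network online calls for gradient estimates that are cheap, unbiased and not too noisy. Mujika, Meier and Steger showed that their Kronecker Factored Real-Time Recurrent Learning algorithm (KF-RTRL) provides such estimates. If the recurrent Jacobians of a network with $n$ units have spectral norm at most $1-\epsilon$, then the mean variance per entry is $O(n^{-1})$ at all times. Their proof first bounds the estimate for the worst choice of the random signs, and then feeds this bound into a second induction for the noise. In this paper we replace both stages by one linear recursion for the root mean square norm of the estimate. The shorter argument proves the whole theorem and improves the dependence on $\epsilon$ from $\epsilon^{-3}$ to $\epsilon^{-2}$. An exactly solvable Tanh-RNN shows that the new bound has the right order in both $n$ and $\epsilon$.
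\end{abstract}

\section{Introduction}

A Recurrent Neural Network (RNN) that learns from a stream of data cannot keep its whole past in memory. Real-Time Recurrent Learning (RTRL) \cite{williams} avoids this by carrying the derivative of the hidden state forward in time. For a network with $n$ units, however, that derivative has on the order of $n^3$ entries.

Mujika, Meier and Steger \cite{mujika} proposed to store a single random Kronecker product in its place. Their algorithm, KF-RTRL, injects fresh noise at every step, and their main theorem says that this noise does not pile up when the network is contracting. The difficulty is a feedback loop: the larger the current estimate, the more noise the next step adds. They break the loop by a separate bound on the estimate that holds for every outcome of the random choices.

Here we show that no such bound is needed. One step of KF-RTRL merges an old term of norm $a$ with a new term of norm $b$, and the mean squared norm of the result is at most
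\[
(a+b)^2+4ab\;\le\;(a+3b)^2 .
\]
The coefficient of $a$ on the right is $1$, so the whole cost of the randomness is charged to the new term. In root mean square, the estimate therefore obeys the same norm inequality as the exact derivative, with the new term tripled. Summing a geometric series finishes the proof.

Our contributions are the following:
\begin{itemize}
\item We give a self-contained proof of the main theorem of \cite{mujika} in which the variance bound comes from a single linear recursion.
\item We improve the factor $16/(\epsilon^3(2-\epsilon))$ in its explicit form to $9/\epsilon^2$.
\item We show by an example that, for $\epsilon\le 1/2$, only the numerical constant can be improved further.
\end{itemize}

\section{Related Work}

The idea of compressing a sum of rank-one terms with random signs, after rescaling the two factors of each term to equal norm, is due to Ollivier, Tallec and Charpiat \cite{ollivier}. It underlies their NoBackTrack algorithm and the UORO algorithm of Tallec and Ollivier \cite{tallec}. A linear example in \cite{ollivier} already shows that the rescaling can stop the variance from growing with time.

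The closest work is \cite{mujika}. The algorithm, the factorization in Lemma~\ref{lem:factor}, and the arguments for unbiasedness and cost are theirs, and we repeat them for completeness. The expansion of one update and the estimate of its cross terms, which we use for Lemma~\ref{lem:step}, also appear there. What is new here is the way from this one-step calculation to a bound for all times.

Several later papers build on this analysis. Benzing et al.\ \cite{benzing} find a compression step of minimum variance and refer to \cite{mujika} for stability over time. The survey of Marschall, Cho and Savin \cite{marschall} also refers to \cite{mujika} for the variance calculation. Cooijmans and Martens \cite{cooijmans} compute variances of UORO-type estimates when the scalings do not depend on the noise, which excludes the rescaling considered here. For the growth of the variance under that rescaling they point to the thesis of Mass\'e \cite{masse}. Mass\'e and Ollivier \cite{masseollivier} prove local convergence of NoBackTrack and UORO in a much more general setting, and on the way they bound the estimates along each trajectory. We are not aware of an earlier use of the recursion below for these algorithms.

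\section{Real-Time Recurrent Learning and KF-RTRL}\label{sec:setup}

We work with the class of RNNs from \cite{mujika}. Let $\hat h_{t-1}=(h_{t-1},x_t)$ be the row vector of length $m$ that joins the previous state $h_{t-1}\in\mathbb{R}^n$ and the current input. The parameters $\theta$ are matrices $W^1,\dots,W^r\in\mathbb{R}^{m\times n}$, and the next state is given by
\[
z^k=\hat h_{t-1}W^k,\qquad (h_t)_j=f(z^1_j,\dots,z^r_j),
\]
where all partial derivatives of $f$ are bounded in absolute value by a constant $K$. As in \cite{mujika}, states and inputs have entries in $[-1,1]$, and $\theta$, $h_0$ and the inputs are fixed during the analysis. When counting operations we take $m=O(n)$ and $r=O(1)$, and we charge constant time for $f$ and its derivatives.

Write $G_t=\frac{dh_t}{d\theta}$, $H_t=\frac{\partial h_t}{\partial h_{t-1}}$ and $F_t=\frac{\partial h_t}{\partial\theta}$. RTRL evaluates the chain rule
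\begin{equation}\label{eq:rtrl}
G_t=H_tG_{t-1}+F_t,\qquad G_0=0 .
\end{equation}
Let $D_t^k$ be the diagonal $n\times n$ matrix with entries $\partial (h_t)_j/\partial z^k_j$, and put $D_t=(D^1_t|\cdots|D^r_t)$.

We denote the Hilbert--Schmidt norm by $\|\cdot\|$ and the spectral norm by $\sigma(\cdot)$. To \emph{balance} a row vector $u$ and a matrix $A$ is to replace them by
\[
\bal(u,A)=(pu,\;A/p),\qquad p=\sqrt{\|A\|/\|u\|}.
\]
This preserves the product $u\otimes A$ and gives both factors the norm $\|u\otimes A\|^{1/2}$. If $u=0$ or $A=0$ the formula is undefined, and we use its continuous extension $\bal(u,A)=(0,0)$, which has the same two properties.

KF-RTRL starts from $u_0=0$ and $A_0=0$. At time $t$ it draws fresh independent uniform signs $c_1,c_2\in\{-1,1\}$ and computes
\begin{equation}\label{eq:kf}
\begin{aligned}
(v,X)&=\bal(u_{t-1},H_tA_{t-1}), &\qquad u_t&=c_1v+c_2w,\\
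(w,Y)&=\bal(\hat h_{t-1},D_t), & A_t&=c_1X+c_2Y .
\end{aligned}
\end{equation}
Its estimate of $G_t$ is $G'_t=u_t\otimes A_t$. We measure the noise by $\Var[G'_t]$, the sum of the variances of all entries.

\section{Stability of Kronecker Factored RTRL}\label{sec:main}

The following theorem contains Theorem~1 of \cite{mujika} together with its explicit version, Theorem~2 in the appendix of that paper.

\begin{theorem}\label{thm:main}
For every RNN of Section~\ref{sec:setup}, the following hold at every time $t$.
\begin{enumerate}
\item The estimate is unbiased: $\E[G'_t]=G_t$.
\item Let $0<\epsilon\le1$ and suppose that $\sigma(H_s)\le1-\epsilon$ for all $s$. If $\|F_s\|\le C$ for all $s$, then
\[
\Var[G'_t]\le\frac{9C^2}{\epsilon^2}.
\]
In particular, the mean variance per entry of $G'_t$ is at most $9K^2/(\epsilon^2n)$.
\end{enumerate}
Each step, including the gradient estimate for the loss, takes time $O(n^3)$ and space $O(n^2)$.
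\end{theorem}

The explicit bound in \cite{mujika} is $16C_1^2C_2^2/(\epsilon^3(2-\epsilon))$, under the assumptions $\|\hat h_s\|\le C_1$ and $\|D_s\|\le C_2$. It follows from ours, since Lemma~\ref{lem:factor} allows $C=C_1C_2$ and since $\epsilon(2-\epsilon)\le1$.

\subsubsection*{Proof of Theorem~\ref{thm:main}}

We use two lemmas, each proved in a few lines in the appendix. The first is the observation of \cite{mujika} on which the algorithm is built.

\begin{lemma}\label{lem:factor}
If the parameters $W^k_{ij}$ are listed in lexicographic order of $(i,k,j)$, then $F_t=\hat h_{t-1}\otimes D_t$.
\end{lemma}

The second says that merging two balanced products satisfies a triangle inequality in root mean square, with a loss on only one of the two terms.

\begin{lemma}\label{lem:step}
Let $v,w$ be row vectors of equal length and $X,Y$ matrices of equal size, with $\|v\|=\|X\|=\sqrt a$ and $\|w\|=\|Y\|=\sqrt b$. For independent uniform signs $c_1,c_2$, the matrix $Z=(c_1v+c_2w)\otimes(c_1X+c_2Y)$ satisfies
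\[
\E[Z]=v\otimes X+w\otimes Y
\qquad\text{and}\qquad
\E\big[\|Z\|^2\big]\le(a+3b)^2 .
\]
\end{lemma}

Let $\E_t$ denote the average over the two signs drawn at time $t$, with all earlier signs held fixed. In \eqref{eq:kf} we have $v\otimes X=u_{t-1}\otimes H_tA_{t-1}=H_tG'_{t-1}$, and $w\otimes Y=F_t$ by Lemma~\ref{lem:factor}. So Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:onestep}
\E_t[G'_t]=H_tG'_{t-1}+F_t,
\qquad
\E_t\big[\|G'_t\|^2\big]\le\big(\|H_tG'_{t-1}\|+3\|F_t\|\big)^2 .
\end{equation}
By the first formula, $\E[G'_t]$ solves \eqref{eq:rtrl}. This proves the first statement.

For the second statement, put $N_t=\E[\|G'_t\|^2]^{1/2}$. The second formula and the triangle inequality in $L^2$ yield
\begin{equation}\label{eq:recursion}
N_t\;\le\;\E\Big[\big((1-\epsilon)\|G'_{t-1}\|+3C\big)^2\Big]^{1/2}\;\le\;(1-\epsilon)N_{t-1}+3C .
\end{equation}
As $N_0=0$, it follows that $N_t\le3C/\epsilon$, and hence $\Var[G'_t]\le N_t^2\le9C^2/\epsilon^2$. We may always take $C^2=mrnK^2$, because $\|\hat h_{s-1}\|^2\le m$ and $\|D_s\|^2\le rnK^2$. Dividing by the number $mrn^2$ of entries gives $9K^2/(\epsilon^2n)$.

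It remains to count operations. The matrix $H_t$ has entries $(H_t)_{ji}=\sum_k(D^k_t)_{jj}W^k_{ij}$, and the product $H_tA_{t-1}$ costs $O(n^3)$. For a loss $L_t$, the gradient estimate $\frac{dL_t}{dh_t}G'_t$ equals $u_t\otimes\big(\frac{dL_t}{dh_t}A_t\big)$, so $G'_t$ is never formed. Thus everything apart from $H_tA_{t-1}$ costs $O(n^2)$, and each stored array has $O(n^2)$ entries. \qed

\subsubsection*{Comparison with the original proof}

After the one-step calculation, the variance proof in \cite{mujika} has three further parts. It splits $G'_t$ into $G_t$ and a noise matrix, and derives a recursion for the variance of the noise. It shows by a nonlinear induction on the factors (Claim~2 there) that $\|u_t\|\|A_t\|\le4C/\epsilon^2$ for all outcomes of the signs, where $C=C_1C_2$. Finally, it combines the two in another induction. Inequality \eqref{eq:recursion} replaces all three parts. This is possible because the noise added in a step depends on the size of the whole estimate. The second moment records that size, so its recursion closes without further input.

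The worst-case bound alone gives $\Var[G'_t]\le16C^2/\epsilon^4$ by squaring. This has the right order in $n$ for fixed $\epsilon$, but it does not recover the explicit bound of \cite{mujika}. A better worst-case bound would not repair the loss. In the next section we see that the norm of the estimate can reach order $C/\epsilon^2$, although its root mean square is at most $3C/\epsilon$.

\section{Variance Analysis of an Example}\label{sec:example}

This section is not needed for the proof. It tests Theorem~\ref{thm:main} on a network whose noise can be computed exactly. Take $r=1$, $f=\tanh$ and $n$ inputs, so that $m=2n$ and $K=1$. Let the recurrent weights be $(1-\epsilon)I$ and the input weights be zero, and let $h_0=0$ and $x_t=(1,\dots,1)$.

The state stays at zero. Therefore $D_t=I$, $H_t=(1-\epsilon)I$, and $F_t$ is a fixed matrix $F$ of norm $C=n$. In Appendix~\ref{app:example} we show that
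\begin{equation}\label{eq:example}
\lim_{t\to\infty}\Var[G'_t]=\frac{4(1-\epsilon)}{2-\epsilon}\cdot\frac{C^2}{\epsilon^2}.
\end{equation}
For $\epsilon\le1/2$ the first factor is at least $4/3$. Since $G'_t$ has $2n^3$ entries, the limiting mean variance per entry is then at least $2/(3\epsilon^2n)$. So in this range both bounds of Theorem~\ref{thm:main} are tight up to absolute constants. The same computation shows that if all signs equal $+1$, then $\|G'_t\|$ tends to a limit of at least $C/\epsilon^2$.

\section{Conclusion}

We have derived the stability of KF-RTRL from one linear recursion for the root mean square norm of its estimate. This removes the noise decomposition and the worst-case induction from the original argument, and it gives the optimal order $C^2/\epsilon^2$ for the variance. The improvement matters most for small $\epsilon$, that is, for networks with a long memory.

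The variance argument uses the algorithm only through \eqref{eq:onestep}. It therefore applies to any other compression step for which such an inequality can be verified, with any constant in place of $3$.

\appendix
\section{Appendix}

\subsection{Basic Notation}

For matrices of equal size, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$ and $\|A\|^2=\langle A,A\rangle$. For a row vector $u=(u^{(1)},\dots,u^{(m)})$, the Kronecker product is $u\otimes A=(u^{(1)}A|\cdots|u^{(m)}A)$. Directly from the definitions,
\[
\|u\otimes A\|=\|u\|\,\|A\|,\qquad H(u\otimes A)=u\otimes HA,\qquad \|HA\|\le\sigma(H)\|A\| .
\]
A random matrix $Z$ has $\Var[Z]=\E[\|Z\|^2]-\|\E[Z]\|^2$. Every random variable in this paper takes finitely many values.

\subsection{Proof of Lemma~\ref{lem:factor}}

With $\hat h_{t-1}$ held fixed, the weight $W^k_{ij}$ enters only $z^k_j$, with coefficient $(\hat h_{t-1})_i$, and $z^k_j$ enters only $(h_t)_j$. Hence
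\[
\frac{\partial(h_t)_\ell}{\partial W^k_{ij}}=(\hat h_{t-1})_i\,(D^k_t)_{\ell j},
\]
which is the entry of $\hat h_{t-1}\otimes D_t$ in row $\ell$ and column $(i,k,j)$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Multiplying out gives $Z=M+c_1c_2B$, where $M=v\otimes X+w\otimes Y$ has norm at most $a+b$, and $B=v\otimes Y+w\otimes X$ has norm at most $2\sqrt{ab}$. The sign $c_1c_2$ has mean zero. Therefore $\E[Z]=M$ and
\[
\E\big[\|Z\|^2\big]=\|M\|^2+\|B\|^2\le a^2+6ab+b^2\le(a+3b)^2,
\]
as claimed. \qed

\subsection{Computation of the Variance in Section~\ref{sec:example}}\label{app:example}

Put $q=1-\epsilon$. In the example, the pair $(w,Y)$ in \eqref{eq:kf} does not depend on $t$, and $\bal(sw,qsY)=\sqrt q\,(sw,sY)$ for every real $s$. By induction, $(u_t,A_t)=(s_tw,s_tY)$, where $s_0=0$ and $s_t=c_1\sqrt q\,s_{t-1}+c_2$. Thus $G'_t=s_t^2F$, and
\[
s_t^2=q\,s_{t-1}^2+1+2c_1c_2\sqrt q\,s_{t-1}.
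\]
The last term has mean zero given $s_{t-1}$, so
\[
\E[s_t^2]=q\,\E[s_{t-1}^2]+1,\qquad
\Var[s_t^2]=q^2\,\Var[s_{t-1}^2]+4q\,\E[s_{t-1}^2].
\]
It follows that $\E[s_t^2]\to1/\epsilon$ and $\Var[s_t^2]\to4q/(\epsilon(1-q^2))$. Since $\Var[G'_t]=C^2\,\Var[s_t^2]$ and $1-q^2=\epsilon(2-\epsilon)$, this proves \eqref{eq:example}. If all signs equal $+1$, then $s_t\to1/(1-\sqrt q)\ge1/\epsilon$, so $\|G'_t\|=Cs_t^2$ has a limit of at least $C/\epsilon^2$.

\end{document}
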